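# Exact Invariance for Any Predictor and Any Compact Linear Group in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The known polynomial-time methods for learning with exact invariances under general groups require a linear model with explicit features. Canonicalization applies to any model, but it has been designed one group at a time, and on worst-case inputs it is at least as hard as graph isomorphism. We prove that *every* compact group $G\le O(d)$ has a canonicalization that takes polynomially many real operations and succeeds outside an invariant set of measure zero. For finite groups, we construct it from generators in randomized time $\operatorname{poly}(d,\log|G|)$. For groups of positive dimension, we prove that a program of polynomial size exists. Consequently, when the data have a density, any black-box predictor can be made exactly invariant with one evaluation and no change in expected risk. With $m$ evaluations, it recovers all but a $1/m$ fraction of the gain from full group averaging. The proof uses the classification of finite simple groups and the representation theory of compact Lie groups.

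## 1. Introduction

Symmetry helps a learner in two ways. It lowers the risk, because averaging a predictor over the group removes part of its error (Tahmasebi & Jegelka, 2023). When enforced exactly, it also guarantees identical predictions on equivalent inputs. Full group averaging gives both benefits, but the group may be exponentially large or infinite.

Soleymani et al. (2025) showed that exact invariance need not involve enumerating the group. Their algorithm expands an estimator in Laplace–Beltrami eigenfunctions and imposes linear constraints for each generator. Soleymani et al. (2026) extended it to infinite groups. Both algorithms need an explicit feature space that the group preserves, so they do not apply to a neural network, a decision forest, or a pretrained model that can only be queried.

For such models the evidence has been negative. Averaging over a fixed proper subset of a finite group does not give exact invariance in general (Tahmasebi et al., 2026). One can instead move each input to a canonical point of its orbit, but efficient rules for doing so are known only for particular actions. This leaves a basic question:

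> Can an arbitrary predictor be made exactly invariant under an arbitrary group in polynomial time, while keeping the statistical benefit of group averaging?

We show that it can, for all compact groups of linear isometries and all invariant input distributions with a density. The reason is that every such action has an efficient canonicalization whose failures form a recognizable invariant null set. Our contributions are as follows:

- We prove that every compact linear group has a polynomial-time canonicalization almost everywhere. The group may be disconnected, and the action need not be free.
- For finite groups, we find the canonicalization from generating matrices alone, and we show how to keep the resulting predictor smooth.
- We derive a black-box symmetrization with an exact risk formula. We also show that dropping the density assumption would give a randomized polynomial-time algorithm for graph isomorphism.

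## 2. Related Work

The closest learning results are those of Soleymani et al. (2025, 2026). Tahmasebi & Weber (2026) and Tahmasebi et al. (2026) show that a few random group elements give approximate symmetry and the statistical gain of full averaging. Our risk formula uses the same variance calculation. Their lower bounds for exact symmetry concern transformations chosen independently of the input.

Canonicalization (Kaba et al., 2023) and frame averaging (Puny et al., 2022) descend from the method of moving frames (Fels & Olver, 1999). Passing to a stabilizer is a standard step there; see also García-Castellanos et al. (2026). Dym et al. (2024) prove that continuous canonicalization is often impossible, and they construct weighted frames for permutations and rotations of point clouds. Dym & Gortler (2022) give efficient separating invariants for several classical actions.

In complexity theory, polynomial bounds for separating orbits are known for a fixed group (Kadish, 2010) and for tori (Bürgisser et al., 2021). Average-case algorithms are known for graphs (Babai et al., 1980) and for tensors under orthogonal and unitary groups (Chizewer et al., 2026). We know of no earlier polynomial bound, even on generic inputs, that covers all finite linear groups or all compact ones.

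Our proof borrows several ideas. Descending through subgroups by evaluating relative invariants goes back to Stauduhar (1973). The search for small conjugacy classes and the "blind descent" in Lemma C.2 follow Beals & Babai (1993). The case analysis is modeled on Aschbacher (1984), and Lemma C.7 adapts the index argument of Andreev et al. (1967).

## 3. Background and Problem Statement

**Notation.** Let $G\le O(d)$ be a closed group acting on $V=\mathbb R^d$, with identity component $G^0$ and Lie algebra $\mathfrak g$. A set is *conull* if its complement has Lebesgue measure zero. Constants in $O(\cdot)$ are absolute. We measure the size of $G$ by
$$\ell(G):=\log_2\deg G,$$
where $\deg G$ is the sum of the degrees of the components of its complex Zariski closure. For finite groups, $\ell(G)=\log_2|G|$. For the stabilizer of any family of tensors of bounded order, $\ell(G)=O(d^2)$.

**Problem statement.** A labeled example $(x,y)$ has the same law as $(gx,y)$ for every $g\in G$. The law $\mu$ of $x$ has a density on $\mathbb R^d$ or on the unit sphere. Some learning algorithm has produced a measurable predictor $h$, which we can only evaluate. For square loss, write
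$$\mathcal R(h):=\|h-f^\star\|^2_{L^2(\mu)},\qquad P_Gh(x):=\int_G h(gx)\,dg,$$
where $f^\star\in L^2(\mu)$ is the regression function. We want an efficiently computable $\widehat f$ that competes with $P_Gh$ and satisfies $\widehat f(gx)=\widehat f(x)$ for **all** $g$ and $x$.

**Definition 3.1.** A *generic frame* consists of an invariant conull set $\Omega\subseteq V$, a closed subgroup $H\le G$, and a Borel map $t:\Omega\to G$ such that, for all $x\in\Omega$ and $g\in G$,
$$t(gx)\in g\,t(x)H,\qquad H\text{ fixes }\ \bar x:=t(x)^{-1}x .$$
To *compute* the frame is to decide whether $x\in\Omega$ and, if so, to output $t(x)$.

The two conditions give $\overline{gx}=\bar x$. Thus $\bar x$ is a canonical point in the orbit of $x$, and its stabilizer is $H$.

We always take $\Omega$ and $t$ to be invariant under positive scaling. To arrange this, choose by Fubini's theorem a radius $r$ at which $\Omega$ has full spherical measure, and use $t(rx/\|x\|)$. In particular, $\mu(\Omega)=1$.

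**Model of computation.** We count operations on exact real numbers: arithmetic, comparisons, roots of univariate polynomials, and trigonometric functions and their inverses. Eigendecompositions and singular value decompositions therefore take polynomial time. There is no unit-cost rounding; integers are found by binary search. A program may store constants that depend on $G$. Its *size* bounds both its storage and its running time.

## 4. Main Result

**Theorem 4.1 (Canonicalization almost everywhere).**

1. Every closed group $G\le O(d)$ has a generic frame computed by a deterministic program of size $\operatorname{poly}(d,\ell(G))$. The polynomial does not depend on $G$.
2. Suppose $G$ is finite and is given by $s$ generating matrices and a bound $\ell\ge\log_2|G|$. A randomized algorithm constructs such a program, and a uniform sampler for $G$, with probability at least $1-\delta$ in time $\operatorname{poly}(d,s,\ell,\log(1/\delta))$.

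To apply this to learning, draw independent Haar elements $g_1,\dots,g_m\in G$ once, independently of $h$, and set
$$\widehat f(x):=\frac1m\sum_{j=1}^m h(g_j\bar x)\quad(x\in\Omega),\qquad \widehat f(x):=0\quad(x\notin\Omega).$$

**Theorem 4.2 (Exact invariance for any predictor).**

1. For every draw of the $g_j$, the function $\widehat f$ is exactly invariant on all of $\mathbb R^d$. One prediction uses $m$ calls to $h$ and $\operatorname{poly}(d,\ell(G))+O(md^2)$ other operations.
2. For $m=1$ and any nonnegative loss, the expected risk of $\widehat f$ equals the risk of $h$.
3. For $h\in L^2(\mu)$,
$$\mathbb E\,\mathcal R(\widehat f)=\mathcal R(P_Gh)+\frac{\mathcal R(h)-\mathcal R(P_Gh)}{m}.$$
4. Suppose $G$ is finite. From $k$ unlabeled samples one obtains an invariant $C^\infty$ function $w:\mathbb R^d\to[0,1]$ with $\mathbb E\,\mu\{w\ne1\}\le 1/(k+1)$, such that $w\widehat f$ is $C^r$ whenever $h$ is. Computing $w$ takes polynomially many operations and evaluations of a fixed smooth cutoff.

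> When the data have a density, any square-loss guarantee for full group averaging is attained, up to $\mathcal R(h)/m$, by an exactly invariant predictor with polynomial overhead.

An assumption on $\mu$ is needed unless graph isomorphism is easy. A guarantee for all invariant distributions would cover the uniform distribution on one orbit, and then the following applies.

**Proposition 4.3.** Let $S_n$ act on adjacency matrices. Suppose a randomized polynomial-time procedure computes a value $F^h(x)$, querying $h$ only on the orbit of $x$. Suppose $F^h$ is invariant for every $h$ and every random seed. Suppose also that, for every graph $x$ and each constant predictor $h\equiv b\in\{0,1\}$, we have $|F^h(x)-b|<1/2$ with probability at least $3/4$. Then graph isomorphism is in $\mathsf{RP}$.

**Remark 4.4.** The construction also gives exact equivariance. Let $\rho$ be an orthogonal representation on the outputs, and let $\Pi_H$ project onto its $H$-fixed vectors. Then
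$$\rho(t(x))\,\Pi_H\,\frac1m\sum_j\rho(g_j)^{-1}h(g_j\bar x),$$
extended by zero off $\Omega$, is equivariant, because $\rho(t(gx))\Pi_H=\rho(g)\rho(t(x))\Pi_H$.

All proofs are in Appendix C.

## 5. Algorithm and Proof Sketch

**Breaking symmetry with a small orbit.** Suppose a polynomial $\phi$ is not invariant but has few translates under $G$. Evaluate all of them at $x$ and select the largest. Distinct polynomials tie only on a null set, so this almost always selects one coset of the stabilizer of $\phi$. We then continue with the stabilizer. Since only one coset survives, the costs of successive stages add.

**Finite groups.** The key fact is that a finite irreducible subgroup of $O(d)$, $d\ge3$, has a reducible subgroup of index $d^{O(1)}$ (Lemma C.3). The projector onto a proper invariant subspace of that subgroup gives a quadratic form with a small orbit. In dimension two the orbit may be huge, but binary search on the angle finds the best translate.

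**Algorithm 1: Generic frame for a finite group**

*Preprocessing.* Set $G_0=G$. For $i=0,1,\dots$, while $G_i\ne1$:

1. Find an irreducible subspace $U$ on which $G_i$ acts nontrivially.
2. If $\dim U\ge3$, find a projector $Q$ onto a proper nonzero subspace of $U$ that has $d^{O(1)}$ conjugates under $G_i$. Put $\phi_i(x)=\|Qx\|^2$.
3. Otherwise, choose $v\in U$ with trivial stabilizer in $G_i|_U$. Put $\phi_i(x)=\langle v,x\rangle$.
4. Let $G_{i+1}$ be the stabilizer of $\phi_i$ in $G_i$.

*Evaluation at $x$.* Set $t=1$. For each $i$, find the coset $\tau G_{i+1}\subseteq G_i$ maximizing $\phi_i(\tau^{-1}t^{-1}x)$. If it is not unique, report $x\notin\Omega$. Otherwise replace $t$ by $t\tau$. After the last stage, return $t$.

**Groups of positive dimension.** Fixing a continuous parameter moves the input into a null set, where later tests might always tie. We therefore arrange that every recursive call receives a generic vector in a smaller *linear* representation. Direct sums are handled one summand at a time, and tensor products one singular vector at a time.

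What remains is essentially an irreducible representation of a simple Lie group. Bounded rank is handled by quantifier elimination. In large rank there are three regimes:

- The smallest representations have classical matrix normal forms.
- Very large representations map quadratically onto an open part of a smaller representation.
- In between, we attach a Hermitian matrix to $x$ and align its top eigenvector. A rank estimate shows that a large linear piece of the aligned input is still generic.

**Example 5.1.** Let $S_n$ act on symmetric matrices with zero diagonal and zero row sums. For $n\ge5$, the squared row norms form an orbit of $n$ quadratic forms. Selecting the largest reduces $S_n$ to $S_{n-1}$. Algorithm 1 finds an orbit of polynomial size even if the group is presented by two dense matrices in an unknown basis.

**Example 5.2.** Let $O(a)\times G'$ act on point clouds in $\mathbb R^{a\times b}$, where $G'\le O(b)$ is any compact group. Our tensor step aligns the principal axes. It also canonicalizes the right singular vectors under $G'$ and sign changes, which resolves the sign ambiguity of the axes.

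## 6. Conclusion

For linear actions and data with a density, exact invariance has polynomial cost for every compact group and every model. The underlying reason is a structural property of compact linear groups: outside a null set, their orbits have efficiently computable canonical points.

## Impact Statement

This work is mathematical and reports no experiments. We foresee no direct societal effects.

## A. Discussion and Future Directions

For groups of positive dimension, we prove that the program exists but do not bound the time needed to find it. Our model uses exact real arithmetic, and we prove no bounds on precision or Lipschitz constants. The exponents are absolute but not optimized.

The results concern Euclidean spaces and spheres, whereas spectral averaging covers any compact manifold equipped with spectral oracles. Data on a lower-dimensional invariant submanifold may lie entirely outside $\Omega$. Our theorems apply to such data after an arbitrarily small isotropic Gaussian perturbation.

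## B. Background

We use the following standard results.

### B.1 Finite groups

**(F1)** Let $S$ be a nonabelian finite simple group with a nontrivial complex projective representation of degree at most $\nu$. Then $S$ is sporadic, or $S=A_n$ with $n=O(\nu)$, or $S$ is of Lie type of rank $r$ over $\mathbb F_q$ with $q^r\le\nu^{O(1)}$. In all cases $|\mathrm{Out}(S)|\le\nu^{O(1)}$. This uses the classification of finite simple groups (Landazuri & Seitz, 1974; Kleidman & Liebeck, 1990, Ch. 5).

**(F2)** A *component* is a quasisimple subnormal subgroup. Distinct components commute. An automorphism of a quasisimple group is determined by its action on the simple quotient. The normal closure of an abelian subnormal subgroup is nilpotent.

**(F3)** Given generators of a black-box group $\Gamma$ of order at most $2^\ell$, one can sample in polynomial time so that each element has probability at least $1/(2|\Gamma|)$ (Babai, 1991). Then $O(\ell+\log(1/\delta))$ samples generate $\Gamma$ with probability $1-\delta$. Normal closures and derived subgroups are computable in Monte Carlo polynomial time (Babai et al., 1995).

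### B.2 Representations of compact groups

Below, $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. Modules and dimensions are real unless stated otherwise.

**(R1)** An isotypic module can be identified with $\mathbb F^{a\times b}$ so that the group spans the algebra $M_a(\mathbb F)$ of left multiplications. An orthogonal map normalizing this algebra has the form $wu^*\mapsto(\alpha w)(\beta u)^*$ for semilinear isometries $\alpha,\beta$ (Wedderburn; Skolem–Noether).

**(R2)** The points of principal orbit type form a conull semialgebraic set. Their stabilizers are conjugate, and each acts trivially on the normal space to the orbit (Bredon, 1972).

**(R3)** Let $\mathfrak k$ be $\mathfrak{so}(n)$, $\mathfrak{su}(n)$ or $\mathfrak{sp}(n)$, with natural module $W=\mathbb F^n$. Weyl's construction and dimension formula (Goodman & Wallach, 2009) give an absolute $c>0$ such that, for large $n$:

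- Every irreducible module of dimension at most $n^9$ occurs in $W^{\otimes j}$ for some $j=O(1)$.
- For $j=O(1)$, the module $W^{\otimes j}$ has $O(1)$ irreducible summands.
- The nontrivial irreducible modules of dimension below $cn^3$ are $W$, the traceless Hermitian matrices, $\mathfrak k$, and, for $\mathfrak{su}(n)$, also $\mathrm{Sym}^2\mathbb C^n$ and $\Lambda^2\mathbb C^n$. All but $W$ have dimension at least $cn^2$.

**(R4)** Consider a module in the last list, or $\mathbb F^{n\times n}$ under $\mathfrak k\oplus\mathfrak k$. Let $G^0$ be the corresponding connected group, enlarged by the connected group of unit scalars commuting with it. These actions are polar (Dadok, 1985). That is, a proper subspace $V'$ meets every orbit, and $V'=(\mathfrak g y)^\perp$ whenever $y\in V'$ has an orbit of maximal dimension. An element of $G^0$ moving a given point into $V'$ is computed by Gram–Schmidt or by the spectral, Takagi, Youla or singular value decomposition.

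### B.3 Algebraic geometry

**(A1)** A first-order formula over the reals with $O(1)$ variables can be decided, and a solution found, in time polynomial in its length and degree. Semialgebraic relations admit semialgebraic choice functions. A fixed semialgebraic function is computed by a fixed finite program (Basu et al., 2006).

**(A2)** Equations of degree at most $3$ cut an algebraic set of dimension $e$ and degree $D$ in a set of degree at most $3^eD$ (Heintz & Schnorr, 1980). Linear projection does not increase degree. A compact linear group is the set of real points of its Zariski closure.

## C. Proofs

### C.1 Small orbits of finite groups

**Lemma C.1.** Let $S$ and $\nu$ be as in (F1). There are $s\in S$ and $e\ge1$ such that $s^e\ne1$, and such that $e$, $|C_S(s)|$ and the size of the conjugacy class of $s^e$ are all at most $\nu^{O(1)}$.

*Proof.* For sporadic groups, alternating groups of bounded degree, and Lie type of bounded rank, $|S|\le\nu^{O(1)}$. Take $e=1$ and any $s\ne1$.

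For $A_n$ with $n$ large, choose an odd $e\in[n-6,n-3]$ not divisible by $3$. Let $s$ be a product of disjoint cycles of lengths $3$ and $e$. Its centralizer has order at most $18e$, and $s^e$ is a $3$-cycle.

Otherwise $S$ is the central quotient of a quasisimple classical group $\widehat S\le GL_n(\Bbbk)$, with $n$ large and $|\Bbbk|^n\le\nu^{O(1)}$. This group contains $SL_j(\Bbbk)$ with $j\ge n/2-1$. The subgroup acts either naturally, or on a dual pair of totally singular $j$-spaces while fixing a complement of dimension at most $2$.

In $SL_j(\Bbbk)$ take $\hat s=u\oplus z$. Here $u$ is a unipotent Jordan block of size $2$, and $z$ generates the norm-one subgroup of the extension field of degree $j-2$. The eigenvalues of $z$ are distinct and differ from $1$, so every eigenvalue of $\hat s$ on $\Bbbk^n$ has multiplicity at most $6$. Its centralizer therefore has order at most $|\Bbbk|^{6n}$. Centralizer orders do not increase in a quotient.

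The order $e$ of $z$ is below $|\Bbbk|^n$ and prime to the characteristic. Hence $\hat s^e$ is a nontrivial unipotent element with $\operatorname{rank}(\hat s^e-1)\le2$. There are at most $|\Bbbk|^{4n}$ such matrices. Let $s$ be the image of $\hat s$. ∎

**Lemma C.2.** Let $\Phi\le U(d)$ be finite and nonabelian. Its complex span contains a matrix whose orbit under conjugation has size greater than $1$ and at most $d^{O(1)}$. Given generators and $\ell\ge\log_2|\Phi|$, such a matrix can be found in Monte Carlo polynomial time.

*Proof.* Some irreducible constituent has dimension at least $2$, and its full matrix algebra is a direct summand of the span. So we may assume that $\Phi$ is irreducible. Invariant subspaces are found as eigenspaces of Hermitian matrices commuting with the generators. Let $Z$ be the group of scalars in $\Phi$, and put $\Gamma=\Phi/Z$. We start with three observations.

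(a) *It suffices to find a nontrivial element of $\Gamma$ with $d^{O(1)}$ conjugates.* Two conjugate matrices that differ by a scalar factor $z$ have equal determinants, so $z^d=1$. Lifting to $\Phi$ thus multiplies the class size by at most $d$.

(b) *It suffices to find a nontrivial abelian normal subgroup $A/Z$ of $\Gamma$.* If the span of $A$ has a nonscalar center, then $\Phi$ permutes its at most $d$ primitive central idempotents and fixes none. Otherwise each $a\in A\setminus Z$ is conjugate in $A$ to $za$ for a scalar $z\ne1$, so $\operatorname{tr}a=0$. Representatives of distinct cosets of $Z$ in $A$ are then orthogonal. Hence $|A/Z|\le d^2$, and (a) applies.

(c) *$\Gamma$ has at most $d^2$ components.* Their preimages in $\Phi$ commute pairwise, because taking commutators with a fixed element defines a homomorphism from a perfect group to $Z$. Each preimage is nonabelian, so it is not contained in the algebra generated by the others.

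*Existence.* A minimal normal subgroup of $\Gamma$ is either abelian, so that (b) applies, or a product of simple components $S$. Such an $S$ embeds in $PGL_d(\mathbb C)$. By (c), the class in $\Gamma$ of the element $s^e$ of Lemma C.1 is at most $d^2|\mathrm{Out}(S)|$ times as large as its class in $S$. So (a) applies.

It follows that every nonabelian simple quotient $S$ of a subgroup of $\Phi$ has a proper subgroup of index $d^{O(1)}$. Indeed, apply the existence statement repeatedly to that subgroup and pass to stabilizers. This gives a chain with indices $d^{O(1)}$ that ends in an abelian group. Take the first member whose image in $S$ is proper. Thus (F1) and Lemma C.1 apply to all such $S$ with $\nu=d^{O(1)}$. Let $B=d^{O(1)}$ bound $|\mathrm{Out}(S)|$ and the three quantities in Lemma C.1.

*Algorithm.* Using (F3), we maintain a nontrivial subnormal subgroup $K$ of $\Gamma$, initially $\Gamma$ itself. Compute $\ell$ terms of its derived series. If the series reaches $1$, its last nontrivial term is abelian and subnormal. The normal closure of that term in $\Gamma$ is nilpotent, and the last nontrivial derived subgroup of this closure satisfies (b). Otherwise replace $K$ by the last term computed, which is perfect.

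For the analysis, fix a maximal normal subgroup $M$ of $K$ and put $S=K/M$. A trial samples $g,g'\in K$ and a uniform $e'\in\{1,\dots,B\}$, and forms $a=g^{e'}$ and $b=[a,g']$. With probability at least $1/(2B^2)$, the element $aM$ is conjugate to $s^e$. In that event, the preimage $C\le K$ of its centralizer has index at most $B$. There are two cases.

- *$a$ is not central in $C$.* With probability at least $1/(4B)$, the element $g'$ lies in $C$ and does not commute with $a$. Then $1\ne b\in M$.
- *$a$ is central in $C$.* Then $a$ has at most $B$ conjugates in $K$. Its normal closure $E$ in $K$ centralizes $M$, and $EM=K$. So $[E,E]$ is a component of $\Gamma$ with simple quotient $S$, and it contains $b$. The element $b$ has at most $B^2$ conjugates in $K$, hence at most $d^2B^3$ in $\Gamma$ by (c) and (F2). It is nontrivial with probability at least $1/4$.

Run polynomially many trials and list the nontrivial elements $b$. Enumerate the $\Gamma$-class of each, stopping beyond size $d^2B^3$. If one class is that small, use (a). Otherwise, with high probability, some listed element lies in a proper normal subgroup of $K$.

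Now merge the list two elements at a time. Given $a,b\ne1$, compute generators of the normal closure of $b$ in $K$.

- If some generator $b'$ does not commute with $a$, keep $[a,b']$. It lies in the normal closures of both $a$ and $b$.
- Otherwise keep $a$ if it is central in $K$, and keep $b$ if not. The kept element has a proper normal closure.

The final element is nontrivial and lies in a proper normal subgroup of $K$. Replace $K$ by its normal closure in $K$. The order at least halves, so there are at most $\ell$ rounds. ∎

**Lemma C.3.** Let $G\le O(d)$ be compact and irreducible, and suppose that $G^0$ spans a division algebra. Then $d\le2$, or $d=4$ and $G^0=Sp(1)$, or $G$ has a closed reducible subgroup of index $d^{O(1)}$. For finite $G$, that subgroup can be found in Monte Carlo polynomial time.

*Proof.* The group $G^0$ is $1$, $U(1)$ or $Sp(1)$. Its product with its centralizer in $G$ has index at most $2$. This product equals $G^0\Phi$ for a finite group $\Phi$ commuting with $G^0$. For $U(1)$, take the complex-linear elements of determinant one. In the other cases, take the centralizer itself.

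While $G^0\Phi$ is irreducible and $\Phi$ is nonabelian, apply Lemma C.2. The real or imaginary part of the resulting matrix is not fixed by $\Phi$, and we replace $\Phi$ by its stabilizer. This matrix commutes with $G^0$, so the commutant of $G^0\Phi$ grows. The commutant of an irreducible group has dimension $1$, $2$ or $4$, so there are at most three replacements. Each has polynomial index, and Schreier generators give the new group.

If the process ends with $G^0\Phi$ irreducible, then $\Phi$ is abelian and spans $\mathbb R$ or $\mathbb C$. If $G^0$ is abelian too, then $d\le2$. Otherwise $V$ is an irreducible module of $\mathbb H$ or of $\mathbb H\otimes\mathbb C=M_2(\mathbb C)$, so $d=4$. ∎

### C.2 Proof of Theorem 4.1(2)

Each stage of Algorithm 1 either splits an irreducible summand or enlarges the fixed space. So there are at most $2d$ stages. Lemma C.3 implements a quadratic stage, and enumerating the orbit of $Q$ gives coset representatives.

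A linear stage with $\dim U=1$ is a sign test. If $\dim U=2$, the group $G_i|_U$ is cyclic or dihedral, with $N\le2^\ell$ rotations. Take Schreier generators of the subgroup acting by rotations. Their angles divided by $2\pi$ are fractions with denominators at most $2^\ell$, which continued fractions recover. Euclid's algorithm gives $N$ and an element $r\in G_i$ rotating $U$ by $2\pi/N$. The coset representatives are the $r^j$, together with the $r^j\sigma$ if some $\sigma\in G_i$ acts as a reflection. Binary search and repeated squaring find the best one and detect ties.

To generate $G_{i+1}$, sample $g\in G_i$ by (F3), find the representative $\tau$ of $gG_{i+1}$, and keep $\tau^{-1}g$. Each element of $G_{i+1}$ has probability at least $1/(2|G_{i+1}|)$, so polynomially many samples suffice. A product of uniform coset representatives, one from each stage, is uniform in $G$.

For correctness, let $t_i(x)$ be the product after $i$ stages. Suppose inductively that $t_i(gx)=g\,t_i(x)l$ with $l\in G_i$. The coset $\tau G_{i+1}$ has the same score for $x$ as $l^{-1}\tau G_{i+1}$ has for $gx$. So both inputs tie or neither does, and in the latter case $t_{i+1}(gx)\in g\,t_{i+1}(x)G_{i+1}$. Ties lie in finitely many zero sets of nonzero polynomials. The last group is trivial, so we have a generic frame with $H=1$. ∎

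### C.3 Reductions

From now on, "frame" means generic frame. Call $t:\Omega\to G$ a *reduction to $L$* if $\Omega$ is invariant and conull and $t(gx)\in g\,t(x)L$. A reduction to the trivial group is a frame.

Reductions compose. Put $y=t(x)^{-1}x$. Suppose that $t'(ly)\in l\,t'(y)L'$ for $l\in L$, on an $L$-invariant set that contains $y$ for almost every $x$. Then $x\mapsto t(x)t'(y)$ is a reduction to $L'$.

Our programs output group elements as *words*. A letter is a stored element, a power $r^j$ from a linear stage, or $\exp X$ for a computed element $X$ of the Lie algebra. Words can be lifted along surjections and evaluated in other representations, letter by letter. We may therefore always replace a group by its image in $O(V)$. Classical matrices are converted to letters by taking logarithms.

Let $T(d)$ be the worst-case size needed for a frame in dimension at most $d$. In $T$, we count a linear stage, or the application of a word to a vector, as one operation. We account for their true cost at the end.

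**Lemma C.4.** Suppose a closed subgroup of index $d^{O(1)}$ preserves a decomposition $V=V_1\oplus V_2$ into nonzero orthogonal subspaces. Then $G$ has a frame of size $T(\dim V_1)+T(\dim V_2)+d^{O(1)}$.

*Proof.* A quadratic stage, using the projector onto $V_1$, reduces to the stabilizer of $V_1$. It moves the input by one of finitely many isometries, so preimages of null sets are null. We may thus assume that $G$ preserves $V_1$ and $V_2$.

Take a frame $(t_1,H_1)$ for $G$ on $V_1$ and a frame $(t_2,H_2)$ for $H_1$ on $V_2$. Put
$$t(x_1,x_2)=t_1(x_1)\,t_2\big(t_1(x_1)^{-1}x_2\big).$$
By Fubini's theorem, this is a reduction to $H_2$. That group fixes both components of $t^{-1}x$. ∎

The direct-sum frame in this proof is invariant under scaling the two components separately.

**Lemma C.5.** Suppose $V=\mathbb F^{a\times b}$ with $a\le b$, and $G$ normalizes the left multiplications. Then $G$ has a frame of size $2a\,T(d/a)+d^{O(1)}$.

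The case $a>b$ follows by transposition, since $G$ also normalizes the right multiplications.

*Proof.* Put $W=\mathbb F^a$ and $U=\mathbb F^b$. Both have dimension at most $d/a$. Let $\Gamma$ consist of the triples $(g,\alpha,\beta)\in G\times O(W)\times O(U)$ with $g(wu^*)=(\alpha w)(\beta u)^*$ for all $w,u$. Such $\alpha,\beta$ are necessarily semilinear. By (R1), $\Gamma$ maps onto $G$. The kernel contains the maps $(w,u)\mapsto(wz,uz)$ with $|z|=1$.

On an invariant open conull set, the top singular value of $x$ is simple and nonzero. There we can write
$$x=wu^*+x',\qquad \|w\|=1,\quad w^*x'=0,\quad x'u=0,\quad \|x'\|_{\rm op}<\|u\|,$$
uniquely up to the phase $z$. These triples $(w,u,x')$ form a smooth fiber bundle over that set, so null sets of inputs correspond to null sets of triples.

Apply to $(w,u)$ a direct-sum frame $(\tilde t,\tilde H)$ for $\Gamma$ on $W\oplus U$. It is defined for almost every $x$. It yields a pair $(\bar w,\bar u)$ that is fixed by $\tilde H$ and depends only on the orbit of $x$.

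Store unit vectors $w_0,u_0$ fixed by $\tilde H$. Let $R$ be the unique $\mathbb F$-linear map that sends $\bar w$ to $w_0$ and fixes $(\bar w-w_0)^\perp$. It is the identity if $\bar w=w_0$, and otherwise it is the isometry
$$R=I-(\bar w-w_0)(1-w_0^*\bar w)^{-1}(\bar w-w_0)^*.$$
By uniqueness, $R$ commutes with $\tilde H$. Define $R'$ in the same way from $\bar u/\|\bar u\|$ and $u_0$. Then $x''=R(\tilde t^{-1}x')R'^*$ lies in the fixed $\tilde H$-module
$$V_0=\{y:w_0^*y=0,\ yu_0=0\}\cong\mathbb F^{(a-1)\times(b-1)}.$$

Replacing $x$ by $gx$ multiplies the image of $\tilde t$ in $G$ by $g$ on the left and by the image of some $l\in\tilde H$ on the right. It replaces $x''$ by $l^{-1}x''$. For fixed $(w,u)$, the map $x'\mapsto x''$ is a linear isometry onto $V_0$. By Fubini's theorem, we may therefore compose with a frame for $\tilde H$ on $V_0$. Its final group fixes both $\bar w\bar u^*$ and the transformed remainder, so the composite is a frame.

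The group $\tilde H$ normalizes the left multiplications on $V_0$. We repeat the construction there, and after $a$ rounds nothing remains. ∎

**Lemma C.6.** Let $K$ be an irreducible normal subgroup of $G$. Let $\mathbb D$ be its commutant and $\mathbb D_1$ the group of unit elements of $\mathbb D$. A frame for $\mathbb D_1G$ gives a frame for $G$ at additional cost $T(4)+d^{O(1)}$.

*Proof.* Let $\Gamma=\mathbb D_1\rtimes G$ act on $V\oplus\mathbb D$ by $(z,g)(x,a)=(zgx,zgag^{-1})$, and let $\pi:\Gamma\to G$ be the quotient map. The image of $\Gamma$ in $O(V)$ is $\mathbb D_1G$. So $\Gamma$ has a direct-sum frame $(\tilde t,\tilde H)$ of the stated size. Its domain is invariant under $\mathbb D_1$ and under scaling $a$, so it contains $(x,1)$ for almost every $x$.

The subgroup $G$ fixes $1\in\mathbb D$. Hence $t(x)=\pi(\tilde t(x,1))$ is a reduction to $\pi(\tilde H)$. The map $q(x,a)=a^{-1}x$ is equivariant along $\pi$. Therefore $t(x)^{-1}x=q(\tilde t^{-1}\cdot(x,1))$ is fixed by $\pi(\tilde H)$. ∎

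**Lemma C.7.** If $G\le O(d)$ is irreducible and $d>4\dim G$, then almost every point has trivial stabilizer.

*Proof.* Use Hilbert–Schmidt norms. Let $g$ fix a principal point $x$. It acts trivially on the normal space, and it acts on $\mathfrak gx$ as on a quotient of $\mathfrak g$. Since $\|g-1\|^2=2\operatorname{tr}(1-g)$, we get $\|g-1\|^2\le\|\mathrm{Ad}_g-1\|^2$.

For an orthonormal basis $X_\alpha$ of $\mathfrak g$, irreducibility gives $\sum X_\alpha^\top X_\alpha=(\dim G/d)I$. Thus
$$\|\mathrm{Ad}_g-1\|^2=\sum_\alpha\|(g-1)X_\alpha-X_\alpha(g-1)\|^2\le\frac{4\dim G}{d}\|g-1\|^2.$$
Hence $g=1$. ∎

Say that a closed group $L\le O(d)$ has *few parameters* if it consists of the products $\sigma\exp(\theta_1X_1)\cdots\exp(\theta_jX_j)$ that satisfy some given linear equations. Here $j=O(1)$, there are $O(1)$ choices of $\sigma$, and the eigenvalues of each $X_i$ lie in $\sqrt{-1}\,\mathbb Z$ and have size $d^{O(1)}$.

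**Lemma C.8.** Suppose almost every point has trivial stabilizer in $G$. A reduction to a group $L$ with few parameters can be completed to a frame at cost $d^{O(1)}$.

*Proof.* Given $y=t(x)^{-1}x$, test whether its stabilizer in $L$ is trivial. If so, find the unique $l\in L$ for which $l^{-1}y$ is lexicographically greatest. This choice is equivariant. The entries of $l$ are polynomials of degree $d^{O(1)}$ in the $O(1)$ variables $\cos\theta_i,\sin\theta_i$, so (A1) performs both tasks. ∎

### C.4 Classical groups of large rank

In this subsection, $K$ is a connected irreducible normal subgroup of $G$, and $G$ contains its unit commutant $\mathbb D_1$. The Lie algebra $\mathfrak k$ of $K$ is as in (R3), with $n$ sufficiently large. We regard $\mathfrak k$ as matrices on $W=\mathbb F^n$ and write $\rho$ for its action on $V$. Note that $\dim G\le\dim K+3=O(n^2)$. By Lemma C.7, almost all stabilizers are trivial when $d\ge cn^3$.

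We use one observation twice. If a connected simple normal subgroup acts nontrivially in a representation, then the kernel of the representation centralizes it. Indeed, its commutators with a fixed kernel element form a connected subset of the finite intersection of the two subgroups.

**Lemma C.9.** If $d>n^9$, then $G$ has a frame of size $T(d-1)+d^{O(1)}$.

*Proof.* Let $\mathcal S$ be the span of the symmetric matrices $\rho(X)^2$, $X\in\mathfrak k$. It is a $G$-module of dimension $O(n^4)$.

Let $\mathfrak a,\mathfrak b\subset\mathfrak k$ be the classical subalgebras on two disjoint blocks of $\lfloor n/2\rfloor$ coordinates. The map $X\otimes Y\mapsto\rho(X)\rho(Y)$ sends the irreducible $(\mathfrak a\oplus\mathfrak b)$-module $\mathfrak a\otimes\mathfrak b$ equivariantly into $\mathcal S$.

Suppose this map is zero. Then no weight of $V$ is nonzero on two coroots with disjoint supports, so each weight is a multiple of one coordinate functional. Root strings are unbroken, so the multiple is $0$ or $\pm1$. This gives $V=W$, a contradiction. The map is therefore injective, and some irreducible $G$-summand $\mathcal Q\subseteq\mathcal S$ has dimension $e=\Theta(n^4)$.

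Let $q(x)$ be the orthogonal projection of $xx^\top$ onto $\mathcal Q$. This map is equivariant. Its derivative at $x$ is onto unless $Qx=0$ for some nonzero $Q\in\mathcal Q$. Each such $Q$ has rank at least $d/e$, because $e$ of its conjugates span $\mathcal Q$ and their images span $V$. The critical set thus has dimension at most $e+d-d/e<d$. So preimages of null sets under $q$ are null.

The kernel of $G$ on $\mathcal Q$ is $\mathbb D_1$, by the observation above. By Lemma C.7, a frame on $\mathcal Q$ has $H=\mathbb D_1$. Applying it to $q(x)$ gives a reduction to $\mathbb D_1$, and Lemma C.8 finishes. ∎

**Lemma C.10.** If $cn^3\le d\le n^9$, then $G$ has a frame of size $T(d-1)+d^{O(1)}$.

*Proof.* By (R3), $V\subseteq W^{\otimes j}$ with $j=O(1)$. Every automorphism of $\mathfrak k$ is conjugation by a semilinear isometry of $W$, unique up to scalars. Hence $G$ acts on the Hermitian matrices on $W$.

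For Hermitian $A$, let $M_A$ be the self-adjoint map on $\mathfrak k$ that sends $X$ to the orthogonal projection of $AX+XA$ onto $\mathfrak k$. For a Hilbert–Schmidt orthonormal basis $X_\alpha$ of $\mathfrak k$, put
$$Q(A)=-\sum_\alpha\rho(X_\alpha)\rho(M_AX_\alpha).$$
This matrix is symmetric, and $A\mapsto Q(A)$ is linear and $G$-equivariant. Write $B_{u,v}=uv^*+vu^*$. Fix orthonormal $u,v\in W$, and set
$$p=uu^*,\qquad B=B_{u,v},\qquad X=[p,B]=uv^*-vu^*\in\mathfrak k.$$

*Step 1: the commutator $[Q(p),Q(B)]$ has rank at least $d/(4n)$.* Let $Q_W$ be the same construction in the natural module. By Schur's lemma, there is a constant $\kappa$ such that $Q_W(A)-\kappa A$ is scalar for every $A$. Taking the real trace against $B$ gives
$$\kappa\|B\|_{\rm HS}^2=\operatorname{tr}(BQ_W(B))=\tfrac12\|M_B\|_{\rm HS}^2.$$
For $w\perp u,v$, the map $M_B$ sends $uw^*-wu^*$ to $vw^*-wv^*$. Thus $\kappa$ is at least a positive constant times $n$. Both $M_p$ and $M_B$ have operator norm at most $2$ and rank $O(n)$, so their Hilbert–Schmidt norms are $O(\sqrt n)$.

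Now expand $Q(A)$ on $W^{\otimes j}$ for $A\in\{p,B\}$. The terms acting on a single tensor position sum to $\kappa\sum_iA^{(i)}$ plus a scalar. Each pair of distinct positions contributes $-\sum_\alpha X_\alpha\otimes M_AX_\alpha$, whose operator norm is at most $\|M_A\|_{\rm HS}$. Therefore
$$\big\|\kappa^{-2}[Q(p),Q(B)]-\rho(X)\big\|_{\rm op}=O(n^{-1/2}).$$

Both operators preserve $V$, and the nonzero singular values of $\rho(X)$ are positive integers. So on $V$ the commutator has rank at least that of $\rho(X)$. Finally, $\mathfrak k$ is generated by the fewer than $4n$ conjugates $uv'^*-v'u^*$ of $X$, where $v'$ runs over a real orthonormal basis of $u^\perp$. Their common kernel in $V$ is zero, so $\operatorname{rank}\rho(X)\ge d/(4n)$.

*Step 2: a smaller module.* Let $L$ be the stabilizer of $p$ in $G$. It has a normal subgroup $K_{n-1}$, the classical group on $u^\perp$. By (R3), $V$ has $O(1)$ irreducible summands under $K_{n-1}$. Decompose each eigenspace of $Q(p)$ into irreducible $L$-modules, and let $V'$ be the largest one that appears. Its dimension is at least a constant times $d$. Hence $\dim V'>4\dim L$, and $K_{n-1}$ acts nontrivially on $V'$.

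Let $\Pi$ be the projector onto $V'$. The matrix $\Pi Q(B)\Pi$ commutes with $Q(p)$. It differs from $Q(B)$ by a matrix of rank at most $2\operatorname{rank}((1-\Pi)Q(B))$. Step 1 gives
$$\operatorname{rank}\big((1-\Pi)Q(B)\big)\ge d/(16n)>8n.$$
In particular, $V'\ne V$.

The stabilizer of the pair $(p,B)$ has codimension at most $8n$ in $G$, and it preserves the kernel of $(1-\Pi)Q(B)$. Hence
$$Z=G\cdot\ker\big((1-\Pi)Q(B)\big)$$
is a closed null set. For $x\notin Z$, transitivity on orthonormal pairs gives
$$Q(B_{u',v'})x\ne0\quad\text{for all orthonormal }u',v',\tag{1}$$
$$Q(B_{u,v'})x\notin V'\quad\text{for all nonzero }v'\perp u.\tag{2}$$

*Step 3: reduction to $L$.* Define a Hermitian matrix $\Psi(x)$ on $W$ by $\langle\Psi(x),A\rangle=x^\top Q(A)x$. We claim that its top eigenvalue $\lambda$ is simple over $\mathbb F$ for almost every $x$.

Otherwise, by semialgebraicity, $\lambda$ has constant multiplicity at least two on an open set. Its eigenprojector $E$ is smooth there. Differentiating $\Psi E=\lambda E$ gives $E\,(d\Psi)\,E=(d\lambda)E$. Pair this identity with $B_{u',v'}$, for orthonormal $u',v'$ in the range of $E$. We obtain $Q(B_{u',v'})x=0$. By (1), the open set lies in $Z$, a contradiction.

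Choose $\tau(x)\in K$ carrying $p$ to the top eigenprojector of $\Psi(x)$. This is a reduction to $L$.

*Step 4: the next input is generic.* Let $Y$ consist of the points $y\notin Z$ whose top eigenprojector is $p$. It is relatively open in the common zero set of the functions $y^\top Q(B_{u,v'})y$, $v'\perp u$. By (1), $Y$ is a smooth manifold with normal space $\{Q(B_{u,v'})y:v'\perp u\}$. By (2), this normal space meets $V'$ only in zero. Hence $\Pi:Y\to V'$ is a submersion.

The top eigenprojector presents the conull set $G\cdot Y$ as the smooth bundle $G\times_LY$ over $G/L$. Consequently, for almost every $x$, the vector $\Pi\tau(x)^{-1}x$ avoids any prescribed $L$-invariant null set. We may therefore compose $\tau$ with a frame for $L$ on $V'$. By Lemma C.7, this gives a reduction to the kernel $L_0$ of $L$ on $V'$.

*Step 5: finishing.* The group $L_0$ centralizes $K_{n-1}$. The centralizer of $K_{n-1}$ in $G$ has $O(1)$ components. Its identity component is the product of $\mathbb D_1^0$ with one of the following:

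- the trivial group, if $\mathbb F=\mathbb R$;
- the circle $\operatorname{diag}(e^{i(n-1)\theta},e^{-i\theta},\dots,e^{-i\theta})$, if $\mathbb F=\mathbb C$;
- the group $Sp(1)$ on the line through $u$, if $\mathbb F=\mathbb H$.

All of its circle weights on $V$ are $O(n)$. The subgroup $L_0$ is cut out of this centralizer by the linear equations $l\Pi=\Pi$. So $L_0$ has few parameters, and Lemma C.8 applies. ∎

### C.5 Proof of Theorem 4.1(1)

We bound $T(d)$ by induction on $d$. If $d\le2$ and $G$ is finite, one linear stage is a frame. If $2\le d\le4$ and $G^0$ is irreducible, then $G^0$ is transitive on the sphere. In that case choose $t(x)\in G^0$ taking a fixed unit vector to $x/\|x\|$. If Lemma C.4 applies, or Lemma C.5 applies with $\min(a,b)\ge2$, use it. Assume that none of these cases holds.

**Finding an irreducible semisimple subgroup.** The group $G$ is irreducible, and $d\ge3$. For every closed connected normal subgroup $N$, the module $V$ is isotypic. Otherwise the stabilizer of an isotypic component would be a reducible subgroup of index at most $d$. By (R1) and the failure of Lemma C.5, $N$ either spans a division algebra or is irreducible. By Lemma C.3, $G^0$ is irreducible, so $d\ge5$.

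Write $G^0$ as the product of its connected center and the normal subgroups obtained by multiplying each $G$-conjugacy class of simple factors. Suppose none of these is irreducible. Then each nontrivial one is $U(1)$ or $Sp(1)$, and at least two are nontrivial. The product of two of them spans $\mathbb C\otimes\mathbb H$ or $\mathbb H\otimes\mathbb H$. Neither is a division algebra, so this product is irreducible and $d=4$, a contradiction.

The center cannot be irreducible. Thus there is an irreducible normal subgroup $K=K_1\cdots K_k$ whose simple factors are conjugate in $G$. By Lemma C.6, we may assume that $G$ contains the unit commutant $\mathbb D_1$ of $K$. Then $G/\mathbb D_1K$ embeds in $\mathrm{Out}(K)$, and $\dim G\le\dim K+3$.

A complex irreducible constituent of $V$ under $K$ is a tensor product of $k$ modules of a common complex dimension $\nu\ge2$. So $d\in\{\nu^k,2\nu^k\}$ and $\dim K_1<\nu^2$. Fix a sufficiently large absolute constant $n_0$, and then a sufficiently large $d_0$.

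**Case 1: $d\le d_0$.** There are finitely many such $G$ up to conjugacy. Fix a principal stabilizer $H$. For a principal point $x$, let $\bar x$ be the lexicographically greatest $H$-fixed point of its orbit. Its stabilizer is exactly $H$. Choose $t(x)$ semialgebraically with $t(x)\bar x=x$. By (A1), this frame has constant size.

In the remaining cases, $d>d_0$.

**Case 2: $V$ is one of the modules in (R4), with $n\ge n_0$.** Test by a rank computation whether the orbit of $x$ has maximal dimension. If so, move $x$ into $V'$. If $y$ and $gy$ are two such points of $V'$, then $gV'=(\mathfrak g\,gy)^\perp=V'$. So this is a reduction to the stabilizer $L$ of the subspace $V'$.

The map $G\times V'\to V$ is a submersion at these points. The preimage of the saturation of an $L$-invariant set $E$ of such points is $G\times E$. Hence null sets have null saturation. Composing with a frame for $L$ on $V'$ gives a frame of size $T(d-1)+d^{O(1)}$.

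**Case 3: $k\ge2$, outside Case 2.** We claim that $d>4\dim G$. Otherwise $\nu^k\le4k\dim K_1+12$. Since $d$ is large, this forces $k=2$, with $K_1$ classical of large rank and $\nu=O(n)$. By (R3), $V=\mathbb F^{n\times n}$, which is Case 2. So almost all stabilizers are trivial, by Lemma C.7.

Let $G_1$ be the normalizer of $K'=K_1\cdots K_{\lfloor k/2\rfloor}$. Its index is at most $2^k\le d$. The module $V$ is $K'$-isotypic, of the form $\mathbb F^{a\times b}$ with
$$\min(a,b)\ge\nu^{\lfloor k/2\rfloor}/4\ge d^{1/3}/8.$$
Lemma C.5 gives a frame $t_1$ for $G_1$, necessarily with trivial $H$.

Run it on $\sigma x$ for one representative $\sigma$ of each coset $G_1\sigma$. For almost every $x$, all runs succeed and give distinct canonical points. This condition, and the resulting set of points, depend only on the orbit of $x$. The condition also implies that $x$ has trivial stabilizer. Choose the lexicographically greatest point, and return the corresponding $\sigma^{-1}t_1(\sigma x)$. This is a frame.

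**Case 4: $k=1$, outside Case 2.** Suppose $K$ is exceptional, or classical with $n<n_0$. Then almost all stabilizers are trivial, by Lemma C.7. Every element of $K$ is a product of boundedly many elements of root $SU(2)$ subgroups, whose circle weights on $V$ are at most $d$. So $G$ has few parameters, and Lemma C.8 applies. Otherwise $d\ge cn^3$ by (R3), and Lemma C.9 or Lemma C.10 applies.

**Solving the recurrence.** The cases above show that $T(d)=O(1)$ for $d\le d_0$. For $d>d_0$, they give
$$T(d)\le d^{O(1)}+\max\Big\{\max_{0<d_1<d}\big(T(d_1)+T(d-d_1)\big),\ \max_{a\ge2}2aT(d/a),\ \max_{a\ge d^{1/3}/8}2da\,T(d/a)\Big\}.$$
Suppose $T(d')\le A\,d'^{\,C}$ for all $d'<d$, where $C\ge5$. Since $d_0$ is large, each term inside the maximum is at most $A(d^C-d^{C-1})$. For sufficiently large absolute constants $C$ and $A$, it follows that $T(d)\le Ad^C$.

**The true cost.** It remains to bound the orders $N$ of the finite planar groups in the linear stages. Each new group in the recursion is obtained from an earlier one in three steps. We adjoin $O(1)$ orthogonal matrices of size $O(d)$, impose real equations of degree at most $3$, and project linearly. The equations say that a vector is fixed or that a space of vectors or matrices is preserved, or they define the actions in Lemmas C.5, C.6 and C.9. This includes the group $H$ of any frame, which is the stabilizer of a canonical point.

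Over the Zariski closure of the earlier group, these equations define a complex algebraic group over $\mathbb R$. Its real points form the new compact group before projection. The Zariski closure of those real points has the same Lie algebra, so it is a union of components. By (A2), each passage raises $\ell$ by $O(d^2)$. Hence
$$\log_2N\le\ell(G)+d^{O(1)}.$$

A linear stage, or the evaluation of one letter, therefore costs $\operatorname{poly}(d,\ell(G))$. There are at most $T(d)$ word applications, each with at most $T(d)$ letters. The whole program has size $\operatorname{poly}(d,\ell(G))$. ∎

### C.6 Proof of Theorem 4.2

Part 1 holds because $\Omega$ and $\bar x$ are invariant.

For fixed $x\in\Omega$, the point $g_j\bar x=g_jt(x)^{-1}x$ has the same law as $g_jx$. Moreover, $\mu(\Omega)=1$, and $(g_1x,y)$ has the law of $(x,y)$. This proves part 2.

It also shows that $\widehat f(x)$ has mean $P_Gh(x)$ and variance $\big(P_G(h^2)(x)-(P_Gh(x))^2\big)/m$. Integrating gives
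$$\mathbb E\,\mathcal R(\widehat f)=\mathcal R(P_Gh)+\|h-P_Gh\|^2_{L^2(\mu)}/m.$$
Since $P_G$ is an orthogonal projection fixing $f^\star$, we have $\|h-P_Gh\|^2=\mathcal R(h)-\mathcal R(P_Gh)$. This proves part 3.

For part 4, use the frame of Algorithm 1. In a quadratic stage, call every losing coset a *rival*. In a linear stage, the rivals are the at most two cosets whose translates of $v$ are adjacent to the winning translate. In both cases, a rival attains the second-best score. Let $\Delta(x)$ be the multiset, over all stages, of the differences between the winner's score and each rival's score. It is invariant and has polynomial size.

Let $\eta$ be the smallest such difference over the $k$ samples; it is positive almost surely. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Put
$$w(x)=\prod_{\gamma\in\Delta(x)}\psi(\gamma/\eta)\quad(x\in\Omega),\qquad w(x)=0\quad(x\notin\Omega).$$

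The set $\Omega$ is open, and $t$ is locally constant on it. So $w$ and $w\widehat f$ have the stated regularity there. Suppose $x_0\notin\Omega$ first ties at stage $i$. Nearby inputs make the same earlier choices, and their two best scores at stage $i$ differ by less than $\eta/2$. Thus $w$ vanishes near $x_0$.

Finally, $w(x)\ne1$ requires a fresh sample $x$ to have a strictly smaller minimum difference than all $k$ samples. By exchangeability, this has probability at most $1/(k+1)$. ∎

### C.7 Proof of Proposition 4.3

Given graphs $x,x'$, draw one seed. Run the procedure on $x$, answering every query by $0$. Run it on $x'$, answering every query by $1$. Accept if the two runs share a query.

Nonisomorphic graphs are never accepted. Suppose the graphs are isomorphic and the query sets are disjoint. Then a single predictor $h$ is consistent with both runs, so invariance forces equal outputs. But with probability at least $1/2$, the first output is below $1/2$ and the second is above $1/2$. Hence isomorphic graphs are accepted with probability at least $1/2$. ∎
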